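# A Mean-Square Majorant Principle for the Secant and Kurchatov Methods on Polynomial Systems with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kantorovich's majorant of a polynomial system $x=G(x)$ is built from the absolute values of the coefficients. We show that, for most choices of signs, their squares can be used instead. Let $G$ have fixed degree $K\ge2$ and a large number $m$ of unknowns. Its sparsity pattern and the magnitudes of its coefficients are arbitrary, subject to one smallness condition: in each equation, the squared coefficients involving any one unknown, and those of the monomials with a repeated unknown, sum to at most $(\log m)^{-C}$. The methods start at zero and use the coordinatewise divided difference. If the coefficients of each equation have Euclidean norm at most a fixed $\sigma<1$, the Secant method converges with probability at least $1-1/m$. Kurchatov's method does so if $\sigma<2^{1/K-1}$. Both constants are best possible for this class, in every degree. Each coordinate of the Secant error is asymptotically normal, and its variance is the error of the Secant method for the system with squared coefficients. The convergence and error theorems also hold for independent centred coefficients satisfying a Bernstein-type moment condition.

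## 1. Introduction

Let $G:\mathbb R^m\to\mathbb R^m$ be a polynomial operator of degree at most $K$, where $K\ge 2$. We seek a solution of

$$F(x):=x-G(x)=0 \tag{1}$$

by the iteration

$$x_{n+1}=x_n-[u_n,v_n;F]^{-1}F(x_n),\quad n=0,1,\dots,\qquad x_{-1}=x_0=0. \tag{2}$$

Here $[u,v;F]$ is a first-order divided difference. The choice $(u_n,v_n)=(x_n,x_{n-1})$ gives the Secant method, and $(u_n,v_n)=(2x_n-x_{n-1},x_{n-1})$ gives Kurchatov's method [2]. Our arguments also cover Newton's method, $u_n=v_n=x_n$.

The standard tool for studying (2) is Kantorovich's majorant principle [3]. Shakhno [4] applied it to both methods of linear interpolation. Argyros, Shakhno and Yarmola [1] enlarged the resulting convergence domains and tightened the error estimates by computing Lipschitz constants on a restricted region. Such improvements are limited by the extremal equations on which majorant estimates are attained [5]. In those equations all nonlinear terms act in the same direction. This leaves two questions. How large is the convergence domain when the signs of the terms are unrelated? Is there then a majorant that gives the true error?

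To answer them, we fix the magnitudes of the coefficients, choose the signs at random, and square every coefficient to obtain a system $t=\Xi(t)$. For large systems satisfying the smallness condition $(c_3)$ below with $\delta\le(\log m)^{-C}$, we prove the following.

- The classical bound on the $\ell^1$ norm of the coefficients of each equation can be replaced by a bound on their $\ell^2$ norm. The admissible constant is $1$ for the Secant method and $2^{1/K-1}$ for Kurchatov's method (Theorem 1).
- The Secant iterates of $t=\Xi(t)$ give the limiting variances of the Secant errors for (1), coordinate by coordinate (Theorem 2).
- Neither constant can be increased, and a logarithmic restriction on $\delta$ is necessary (Theorem 3).

The gain over the criterion of [1] can be an arbitrarily large factor (Example 1).

Several ingredients come from other work. Newton's method for positive systems is studied in [8], and its description by trees is due to [6,7]. Tree expansions give the limiting behaviour of a fixed number of explicit iterations with a random matrix [9,10], including sparse matrices with a variance profile [11]. Convex–concave implicit steps with Gaussian data are treated in [12]. For rotation-invariant Gaussian equations, zeros are counted in [13] and optimization algorithms are analysed in [14]. The linear counterpart of Theorem 1 is the spectral radius bound for inhomogeneous random matrices in [15]. Our counting argument adapts the coding idea of Füredi and Komlós [16], and $(c_3)$ is a low-influence condition in the spirit of [17].

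These results do not cover (2). Each step inverts a nonsymmetric matrix at points that depend on the same random coefficients, and we assume neither Gaussian coefficients nor any symmetry between the unknowns.

## 2. Divided Differences and Their Tree Expansions

We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, and put $\varphi=(1+\sqrt5)/2$.

A *term* is a pair $e=(i,J)$ with *head* $i\in\{1,\dots,m\}$ and *tail* $J=(j_1\le\dots\le j_k)$, $0\le k\le K$. Put $x^J=x_{j_1}\cdots x_{j_k}$. Given numbers $a_e\ge0$ and random variables $\zeta_e$, let $g_e=a_e\zeta_e$ and

$$G_i(x)=\sum_{e=(i,J)}g_ex^J,\qquad \Xi_i(t)=\sum_{e=(i,J)}a_e^2t^J. \tag{3}$$

We call $\Xi$ the *mean-square majorant* of $G$.

**Definition 1** ([1], Section 6)**.** The coordinatewise divided difference is the matrix

$$[u,v;F]_{ij}=\frac{F_i(u_1,\dots,u_j,v_{j+1},\dots,v_m)-F_i(u_1,\dots,u_{j-1},v_j,\dots,v_m)}{u_j-v_j},$$

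extended by continuity to $u_j=v_j$.

It satisfies $[u,v;F](u-v)=F(u)-F(v)$ and $[u,u;F]=F'(u)$. For (3),

$$([u,v;G]h)_i=\sum_{e=(i,J)}g_e\sum_{l=1}^k u_{j_1}\cdots u_{j_{l-1}}\,h_{j_l}\,v_{j_{l+1}}\cdots v_{j_k}. \tag{4}$$

We use the following conditions (C).

$(c_1)$ The $\zeta_e$ are independent, $\mathbb E\zeta_e=0$, $\mathbb E\zeta_e^2=1$, and $\mathbb E|\zeta_e|^p\le(Bp)^{p-2}$ for all integers $p\ge3$, where $B\ge1$.

$(c_2)$ For each $i$, $\ \sum_{e=(i,J)}a_e^2\le\sigma^2$, where $\sigma>0$.

$(c_3)$ For all $i$ and $j$,

$$\sum_{e=(i,J):\ j\in J}a_e^2\le\delta,\qquad \sum_{e=(i,J):\ J\text{ has a repeated index}}a_e^2\le\delta .$$

**Remark 1.** Random signs and standard normal variables satisfy $(c_1)$. Condition $(c_2)$ says that $\Xi(\mathbf 1)\le\sigma^2\mathbf 1$. If $\Xi(\tau)\le\sigma^2\tau$ for some positive vector $\tau$, the substitution $x_i=\sqrt{\tau_i}\,y_i$ gives $(c_2)$ and commutes with (2). Condition $(c_3)$ is then imposed on the rescaled system.

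**Definition 2.** A *tree with root label $i$* is defined recursively as $T=(e;T_1,\dots,T_k)$, where $e=(i,(j_1,\dots,j_k))$ is a term and $T_l$ is a tree with root label $j_l$. Thus each node carries a term, and its *label* is the head of that term. Nodes with $k=0$ are leaves. We denote the number of nodes by $|T|$, the number of leaves by $\lambda(T)$, and the set of trees with root label $i$ by $\mathcal T_i$. Finally, $g(T)=\prod g_e$ and $s(T)=\prod a_e^2$, the products being taken over the nodes.

To each method we attach numbers $c_n(T)$. Put $c_n=0$ for $n\le0$. Form $(c_n^+,c_n^-)$ from $c_n,c_{n-1}$ in the same way as $(u_n,v_n)$ is formed from $x_n,x_{n-1}$. For $n\ge0$ and $T=(e;T_1,\dots,T_k)$, set

$$c_{n+1}(T)=\prod_{l}c_n(T_l)+\sum_{l}\Big(\prod_{j<l}c_n^+(T_j)\Big)\big(c_{n+1}(T_l)-c_n(T_l)\big)\Big(\prod_{j>l}c_n^-(T_j)\Big). \tag{5}$$

Define formal power series $X_n(z)$ by

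$$X_{n,i}(z)=\sum_{T\in\mathcal T_i}c_n(T)g(T)z^{|T|},$$

and define $U_n,V_n$ likewise from $c_n^+,c_n^-$. Splitting each tree at its root and using (4) and (5), we get

$$X_{n+1}=zG(X_n)+z[U_n,V_n;G](X_{n+1}-X_n). \tag{6}$$

This is method (2) for the equation $x=zG(x)$. We shall not need these series to converge at $z=1$.

**Lemma 1.** *(a) For all three methods, $c_n(T)=1$ whenever $|T|<\varphi^n$.*

*(b) For the Secant and Newton methods, $c_n(T)\in\{0,1\}$, and $c_n(T)$ is nondecreasing in $n$.*

**Proof.** (a) The claim is empty for $n\le0$. Assume it for $n$ and $n-1$, and let $|T|<\varphi^{n+1}=\varphi^n+\varphi^{n-1}$. By induction on the size, $c_{n+1}(T_l)=1$ for all $l$.

If all $c_n(T_l)=1$, then (5) gives $c_{n+1}(T)=1$. Otherwise some $|T_l|\ge\varphi^n$. Every other subtree then has fewer than $\varphi^{n-1}$ nodes, so $c_n=c_{n-1}=1$ on it. Now (5) gives $c_{n+1}(T)=c_n(T_l)+(1-c_n(T_l))=1$.

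(b) Assume the claim for the subtrees $T_l$. All summands in (5) are then nonnegative integers. Here $c_n^+=c_n$, and replacing $c_n^-$ by the larger number $c_{n+1}$ makes the sum telescope. Hence

$$\prod_l c_n(T_l)\le c_{n+1}(T)\le\prod_l c_{n+1}(T_l)\le1,\qquad n\ge0 .$$

Both assertions follow for $T$. □

The coefficients of Kurchatov's method can be large and of either sign. The next lemma is the source of the constant $2^{1/K-1}$.

**Lemma 2.** *For Kurchatov's method, $|c_n(T)|\le2^{\lambda(T)-1}$ and $|c_n^\pm(T)|\le2^{\lambda(T)}$ for all $n$ and $T$.*

**Proof.** Call the indicator of an interval of integers, finite or infinite, an *atom*. For a sequence $f$, let $|f|_*$ be the least number of atoms whose sum, with signs, is $f$. Then

$$|f_n|\le|f|_*,\qquad |2f_n-f_{n-1}|\le2|f|_*. \tag{7}$$

For $k\ge1$, write (5) as $c(T)=\mathcal M_k(c(T_1),\dots,c(T_k))$. The map $\mathcal M_k$ is multilinear on sequences, and $\mathcal M_1$ is the identity. We first show that

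$$|\mathcal M_r(f^1,\dots,f^r)|_*\le4^{r-1}\prod_l|f^l|_*,\qquad r\ge2. \tag{8}$$

It suffices to consider atoms. The first product in (5) is an atom or zero. The $l$-th summand is integer valued, is supported on at most two points, and is bounded by $2^{l-1}$. This gives the bound $2^{r+1}-1$, which proves (8) for $r\ge3$.

For $r=2$, put $f'_n=f_{n+1}-f_n$. Direct calculation gives

$$\mathcal M_2(f,h)_{n+1}=f_{n+1}h_{n+1}-f'_nh'_n-f'_nh'_{n-1}+f'_{n-1}h'_n .$$

The last three terms contribute one signed one-point atom for each pair of jumps, one of $f$ and one of $h$, at distance at most one. There can be four such pairs only if $f=h$ is a one-point atom, and then the last two terms cancel. So at most $1+3$ atoms are needed, and (8) is proved.

Call $T$ a *path* if $\lambda(T)=1$. Then $c(T)$ is the indicator of $\{n\ge1\}$. For every other tree, (5) gives $c_n(T)=0$ for $n\le1$. We prove by induction that such trees satisfy

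$$|c(T)|_*\le2^{\lambda(T)-2}. \tag{9}$$

The case $k=1$ is immediate. Let $k\ge2$, and let $r$ of the subtrees $T_l$ be non-paths. For $n\ge2$, the paths may be deleted from (5), because on them $c_{n-1}=c_n=c_{n+1}=1$.

- If $r=0$, then $c(T)$ is the indicator of $\{n\ge2\}$, and (9) holds.
- If $r=1$, let $T'$ be the non-path. Then $c_n(T)=c_n(T')$ for $n\ne2$. Also, $c_2(T)$ equals $2^{k-1}c_2(T')$ if $T'$ is the last subtree, and $0$ otherwise. Hence $|c(T)|_*\le2^{k-1}|c(T')|_*$, while $\lambda(T)=\lambda(T')+k-1$.
- If $r\ge2$, then (5) vanishes for $n\le1$, with or without the paths. So $c(T)$ is $\mathcal M_r$ applied to the non-paths, and (8) gives $|c(T)|_*\le4^{r-1}2^{\lambda(T)-2r}$.

This proves (9), and the lemma follows from (7). □

From now on, put

$$\kappa=1\ \text{ for the Secant and Newton methods},\qquad \kappa=2^{1-1/K}\ \text{ for Kurchatov's method}.$$

A tree has at least $(|T|-1)/K$ nodes that are not leaves. Therefore

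$$\lambda(T)-1\le(1-1/K)|T|,\qquad\text{and so}\qquad |c_n(T)|\le\kappa^{|T|} \tag{10}$$

for each of the three methods.

## 3. Estimation of Moments of Tree Sums

In this section (C) holds with $\sigma<1$ and $\delta\le1$. We also allow distinct terms, with independent coefficients, to have the same head and tail.

Fix $i$ and $p\ge1$. A *forest* is a tuple $(T_1,\dots,T_p)\in\mathcal T_i^p$. It is *admissible* if every term occurring in it occurs at least twice. For all other forests, $\mathbb E\,g(T_1)\cdots g(T_p)=0$.

List the nodes of an admissible forest tree by tree, in preorder. Let $e_1,\dots,e_L$ be its distinct terms in order of first appearance, and let $\mu_1,\dots,\mu_L$ be their multiplicities. A *slot* is a place $(r,l)$ in the tail of $e_r$. It holds an index, which is the label of the $\mu_r$ corresponding children. Order the slots lexicographically.

A slot is *repeated* if its index is $i$ or the index of an earlier slot. A term is *colliding* if it has a repeated slot. Let $\Delta_1$ be the number of colliding terms, and let $\Delta_2=\sum(\mu_r-2)$, summed over the terms with nonempty tail. The *defect* of the forest is $\Delta=\Delta_1+\Delta_2$.

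**Lemma 3.** *There is $C_1=C_1(K,B,\sigma)\ge1$ such that, with $H(\nu)=(C_1\nu)^{C_1}$,*

$$\sum\big|\mathbb E\,g(T_1)\cdots g(T_p)\big|\le\sigma^\nu H(\nu)^{p+\Delta}\delta^{\Delta/2}.$$

*The sum is over the admissible forests with $\nu$ nodes and defect $\Delta$.*

**Proof.** Call a node *regular* if its label differs from $i$ and is carried by exactly two nodes. By admissibility, these two nodes carry the same term.

An irregular node other than a root belongs to a slot that is repeated, or shares its index with a repeated slot, or has $\mu_r>2$. There are at most $2K\Delta_1+K\Delta_2$ such slots. Together they contain at most $2(2K\Delta_1+K\Delta_2)+K\Delta_2$ nodes. Thus the number of irregular nodes is at most

$$D=p+4K\Delta .$$

Every node whose term has $\mu_r>2$ is irregular, so $\nu-2L=\sum_r(\mu_r-2)\le D$. We have $a_e\le1$ for every term, and $a_e\le\sqrt\delta$ if its tail is nonempty. Hence $(c_1)$ gives

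$$\big|\mathbb E\,g(T_1)\cdots g(T_p)\big|\le(B\nu)^D\delta^{\Delta_2/2}\prod_{r=1}^La_{e_r}^2. \tag{11}$$

The *code* of the forest consists of the number $L$, the set of $r$ for which $e_r$ is colliding, and, for each irregular node, its position and the number $r$ of its term. There are at most $\nu(\nu+1)^\Delta(\nu^2+1)^D$ codes.

The code and the list $e_1,\dots,e_L$ determine the forest. To see this, scan the positions in order. The terms already placed determine the label at the current position. If this position is recorded in the code, the number of its term is given. Otherwise the node is regular. If its label occurred at an earlier position, its term is the one used there; if not, its term is the next unused one in the list.

The same scan shows that the head of $e_r$ is determined by the code and $e_1,\dots,e_{r-1}$.

Now fix the code and sum $\prod_ra_{e_r}^2$ over $e_L$, then over $e_{L-1}$, and so on. By $(c_2)$, each sum is at most $\sigma^2$. If $e_r$ is colliding, its tail has a repeated index or contains one of at most $K\nu+1$ known indices. By $(c_3)$, that sum is at most $(K\nu+2)\delta$. The total for one code is therefore at most

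$$\sigma^{2(L-\Delta_1)}\big((K\nu+2)\delta\big)^{\Delta_1}\le\sigma^{\nu-D-2\Delta}(K\nu+2)^{\Delta}\delta^{\Delta_1}.$$

Multiplying by the prefactor in (11) and by the number of codes proves the lemma. □

**Lemma 4.** *Let $\rho=\kappa\sigma<1$, let $|c(T)|\le\kappa^{|T|}$ be nonrandom numbers, and put*

$$S_\nu=\sum_{T\in\mathcal T_i,\ |T|=\nu}c(T)g(T).$$

*Suppose that $H(pN)\sqrt\delta\le1/2$.*

*(a) If $p$ is even and $\nu\le N$, then $(\mathbb ES_\nu^p)^{1/p}\le2H(pN)\rho^\nu$.*

*(b) If $c$ vanishes on one-node trees, then*

$$\Big|\mathbb E\Big(\sum_{\nu\le N}S_\nu\Big)^p-\Big(\sum_{T\in\mathcal T_i}c(T)^2s(T)\Big)^{p/2}\mathbb E\mathcal N^p\Big|\le C_p(\sqrt\delta+\rho^N).$$

*Here $\mathcal N$ is standard normal, and $C_p$ depends only on $p,K,B,\sigma$.*

**Proof.** Part (a) follows by summing Lemma 3 over $\Delta$, for forests with $p\nu$ nodes.

In (b), the forests with $\Delta\ge1$ contribute at most $2\sqrt\delta\sum_\nu\rho^\nu H(\nu)^{p+1}\le C_p\sqrt\delta$.

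Consider a forest with $\Delta=0$ and no one-node tree. The label $i$ occurs only at the roots, and each root term occurs exactly twice. All other nodes are regular. Descending from the roots, we see that two trees with the same root term are equal.

Thus $p$ is even, and these forests correspond bijectively to the following data: a pairing of $\{1,\dots,p\}$, and a tuple of $p/2$ trees, none with only one node, whose non-root labels are distinct and differ from $i$. Each contributes $\prod c(T)^2s(T)$, the product being over the tuple. The number of pairings is $\mathbb E\mathcal N^p$.

It remains to remove the restrictions on labels and sizes. Summing node by node, we find that the tuples with $\nu$ nodes have total weight $\sum\prod s(T)\le\sigma^{2\nu}$. Those with a forbidden coincidence of labels have total weight at most $\nu(K\nu+2)\delta\sigma^{2\nu-2}$; here we first choose the node whose tail creates the coincidence. Multiply by $\kappa^{2\nu}$ and sum over $\nu$. The two restrictions change the result by at most $C_p(\delta+\rho^{2N})$. □

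## 4. Semilocal Convergence of the Secant and Kurchatov Methods

**Theorem 1.** *Fix $K\ge2$, $B$ and $\sigma$, where*

$$\sigma<1\ \text{ for the Secant and Newton methods},\qquad\sigma<2^{1/K-1}\ \text{ for Kurchatov's method}.$$

*There are $C$, $m_0$ and $q\in(0,1)$, depending only on $K,B,\sigma$, with the following property. Suppose that $m\ge m_0$ and that (C) holds with $\delta\le(\log m)^{-C}$. Then, on an event $\mathcal G$ of probability at least $1-1/m$, method (2) is well defined, converges to a solution $x_*$ of (1), and satisfies*

$$\|x_n-x_*\|\le(\log m)^C q^{\varphi^n},\qquad n=0,1,\dots \tag{12}$$

**Proof.** Choose $\sigma_1\in(\sigma,1/\kappa)$, and put

$$\rho=\kappa\sigma_1,\qquad \ell=\log m,\qquad N=\lceil\ell^2\rceil,\qquad\varepsilon=\rho^N .$$

We apply Lemma 4 with $\sigma_1$ in place of $\sigma$. For large $C$ and $m$, we have $H(p(N+1))\sqrt\delta\le1/2$ for all $p\le3\ell+2$. Let $n_1$ be the least integer with $\varphi^{n_1-1}>N$. Then $n_1=O(\log\ell)$ and $\varphi^{n_1}\le3N$. A superscript $[\nu]$ will denote the coefficient of $z^\nu$.

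*Step 1. Coefficients of the iterates.* Apply Lemma 4(a), using (10), with an even $p\in[3\ell,3\ell+2]$. By Markov's inequality, a variable exceeds three times its $L^p$ norm with probability at most $3^{-p}\le m^{-3}$. A union bound gives, outside an event of probability $o(1/m)$,

$$\|X_n^{[\nu]}\|\le\ell^{C_2}\rho^\nu,\qquad \nu\le N,\quad n\le n_1+1. \tag{13}$$

Since $\mathbb E\sum_eg_e^2\le m$, we may also require that all $|g_e|\le m^2$.

*Step 2. Coefficients of the inverses.* Let $R_n=(I-z[U_n,V_n;G])^{-1}$, as a formal series. Add to each equation $j$ an auxiliary constant term $\alpha\eta_j$, where $\alpha^2=\sigma_1^2-\sigma^2$ and the $\eta_j$ are new independent signs. The enlarged family of terms satisfies (C) with $\sigma_1$. We keep $G,U_n,V_n$ unchanged.

The series $Y=z\alpha R_n\eta$ satisfies $Y=z\alpha\eta+z[U_n,V_n;G]Y$. By (4), it is a sum over trees with exactly one auxiliary leaf. The coefficient of such a tree $T$ is a product of factors $c_n^\pm(T')$, one for each subtree $T'$ branching off the path from the root to that leaf.

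This coefficient is at most $1$ for the Secant and Newton methods. For Kurchatov's method, its modulus is at most $2^{\lambda(T)-1}$, by Lemma 2. In all cases it is at most $\kappa^{|T|}$. Lemma 4(a) with $p=2$ now gives

$$\alpha^2\,\mathbb E\sum_j\big(R_n^{[\nu]}\big)_{ij}^2=\mathbb E\big(Y_i^{[\nu+1]}\big)^2\le\ell^{C_3}\rho^{2\nu},\qquad\nu\le N .$$

Outside an event of probability $o(1/m)$, all these row sums with $n\le n_1$ are at most $m^3\rho^{2\nu}$. Then

$$\|R_n^{[\nu]}\|\le m^2\rho^\nu,\qquad \nu\le N,\quad 0\le n\le n_1. \tag{14}$$

Let $\mathcal G$ be the event on which (13), (14) and the bounds $|g_e|\le m^2$ hold. The rest of the proof is deterministic.

*Step 3. An approximate orbit.* Truncate $X_n,U_n,V_n,R_n$ at degree $N$ and put $z=1$. Denote the results by $\tilde x_n,\tilde u_n,\tilde v_n,\tilde R_n$, and let $\tilde A_n=[\tilde u_n,\tilde v_n;F]$. By (13), $\|\tilde x_n\|\le m/10$. By Lemma 1(a), $\tilde x_n$ equals one and the same vector $\tilde x_*$ for all $n\ge n_1-1$.

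Substitute the truncated series into (6) and into $(I-z[U_n,V_n;G])R_n=I$. All terms of degree at most $N$ cancel. There remain $m^{O(1)}$ products, each containing one $g_e$ and at most $K$ series coefficients whose orders sum to at least $N$. By (13) and (14), each product is at most $m^{O(1)}\varepsilon$.

In particular, $\|\tilde A_n\tilde R_n-I\|\le1/2$, so $\|\tilde A_n^{-1}\|\le2\|\tilde R_n\|$. Hence, for some $M=m^{C_4}\ge m$,

$$\|\tilde A_n^{-1}\|\le M,\qquad\|F(\tilde x_n)+\tilde A_n(\tilde x_{n+1}-\tilde x_n)\|\le M\varepsilon,\qquad 0\le n\le n_1. \tag{15}$$

Enlarge $C_4$ so that, for arguments of norm at most $m$,

$$\|[u,v;F]\|\le M,\qquad\|[u,v;F]-[u',v';F]\|\le\tfrac M3\max\{\|u-u'\|,\|v-v'\|\}.$$

Since $n_1\log M=O(\ell\log\ell)$ and $\log(1/\varepsilon)\ge\ell^2\log(1/\rho)$, for large $m$ we have

$$M^{4n_1+4}\le\varepsilon^{-1/2}. \tag{16}$$

*Step 4. The true orbit.* Suppose that $n\le n_1$ and

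$$d:=\max\{\|x_n-\tilde x_n\|,\|x_{n-1}-\tilde x_{n-1}\|\}\le M^{-3}.$$

The matrix $A_n=[u_n,v_n;F]$ satisfies $\|A_n-\tilde A_n\|\le Md$. By the Banach lemma, $\|A_n^{-1}\|\le2M$. Comparing (2) with (15), we obtain

$$\|x_{n+1}-\tilde x_{n+1}\|\le2M(M\varepsilon+3M^2d)\le M^4\max\{\varepsilon,d\}.$$

By induction and (16), the iterates $x_n$, $0\le n\le n_1$, are defined and satisfy $\|x_n-\tilde x_n\|\le M^{4n}\varepsilon$.

For $n=n_1$, (15) says that $\|F'(\tilde x_*)^{-1}\|\le M$ and $\|F(\tilde x_*)\|\le M\varepsilon$. So $x\mapsto x-F'(\tilde x_*)^{-1}F(x)$ maps the closed ball of radius $2M^2\varepsilon$ about $\tilde x_*$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $x_*$ solves (1). By (16),

$$\|(x_*-x_n)-(\tilde x_*-\tilde x_n)\|\le M^{-3}\varepsilon^{1/2} \tag{17}$$

for $0\le n\le n_1$.

Put $\theta_n=M^3\|x_n-x_*\|$. Then $\theta_{n_1-1},\theta_{n_1}\le\varepsilon^{1/2}$. Whenever $\theta_{n-1},\theta_n\le\varepsilon^{1/2}$, comparison with $F'(\tilde x_*)$ again gives $\|A_n^{-1}\|\le2M$. The identity

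$$x_{n+1}-x_*=A_n^{-1}\big(A_n-[x_n,x_*;F]\big)(x_n-x_*)$$

then yields $\theta_{n+1}\le\theta_n\max\{\theta_n,\theta_{n-1}\}$. Thus all iterates are defined, and (17) holds for every $n\ge0$.

Let $q=\rho^{1/6}$. Since $\varepsilon^{1/2}\le q^{\varphi^{n_1}}$, induction gives $\theta_n\le q^{\varphi^n}$ for $n\ge n_1-1$. For smaller $n$, Lemma 1(a) and (13) give

$$\|\tilde x_*-\tilde x_n\|\le2\ell^{C_2}\rho^{\varphi^n}/(1-\rho).$$

Together with (17), this proves (12). □

## 5. Asymptotically Exact Estimation of the Error

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, and put*

$$\Sigma_{n,i}=\sum_{T\in\mathcal T_i}(1-c_n(T))^2s(T).$$

*For each integer $p\ge1$ there is $C_p=C_p(K,B,\sigma)$ such that, for $m\ge C_p$, all $n\ge1$ and all $i$,*

$$\Big|\mathbb E\big[(x_{*,i}-x_{n,i})^p\,\mathbf 1_{\mathcal G}\big]-\Sigma_{n,i}^{p/2}\,\mathbb E\mathcal N^p\Big|\le C_p\Big(\delta+\frac1m\Big)^{1/2}. \tag{18}$$

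*For the Secant and Newton methods, the same method applied to $t-\Xi(t)=0$ from $t_{-1}=t_0=0$ is well defined. Its iterates increase to the least nonnegative solution $t_*$, and*

$$\Sigma_{n,i}=t_{*,i}-t_{n,i}. \tag{19}$$

**Proof.** Let $S=\tilde x_{*,i}-\tilde x_{n,i}$. This is the sum of $(1-c_n(T))g(T)$ over the trees in $\mathcal T_i$ with at most $N$ nodes. For $n\ge1$ its coefficients vanish on one-node trees, so Lemma 4(b) applies to $c=(1-c_n)/2$. It gives (18) with $\mathbb ES^p$ in place of the first term, and it also gives $\mathbb ES^{2p}\le C_p$.

By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $C_pm^{-1/2}$ to $\mathbb ES^p$. On $\mathcal G$, (12) and (17) show that $S^p$ differs from $(x_{*,i}-x_{n,i})^p$ by at most $1/m$ for large $m$. This proves (18).

For the second part, define

$$t_{*,i}=\sum_{T\in\mathcal T_i}s(T),\qquad t_{n,i}=\sum_{T\in\mathcal T_i}c_n(T)s(T).$$

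Restricting the first sum to trees of bounded height gives the successive approximations $\Xi(0),\Xi(\Xi(0)),\dots$. Hence $t_*$ is the least nonnegative fixed point of $\Xi$, and $t_*\le\sigma^2\mathbf 1$. By Lemma 1, $t_n$ increases to $t_*$.

Multiplying (5) by $s(T)$ and summing shows that $t_{n+1}$ satisfies the linear system defining the next iterate. The matrix of that system is $I-W$, where $W=[t_n,t_{n-1};\Xi]$ or $W=[t_n,t_n;\Xi]$. By (4), $0\le W\le[\mathbf 1,t_*;\Xi]$ entrywise. Therefore

$$W(\mathbf 1-t_*)\le\Xi(\mathbf 1)-t_*<\mathbf 1-t_* .$$

Since $\mathbf 1-t_*$ is positive, $W$ has spectral radius less than one. So $I-W$ is invertible and the $t_n$ are the iterates of the method. Finally, $(1-c_n)^2=1-c_n$ by Lemma 1(b), which gives (19). □

**Remark 2.** Along any sequence of such systems with $m\to\infty$ and $\Sigma_{n,i}\to\Sigma$, the error $x_{*,i}-x_{n,i}$ converges in distribution to $\sqrt\Sigma\,\mathcal N$, by the method of moments. For the Secant method, Kantorovich's inequality $|x_{*,i}-x_{n,i}|\le t_{*,i}-t_{n,i}$ for the absolute-value majorant is thus replaced by

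$$\mathbb E\big[(x_{*,i}-x_{n,i})^2\mathbf 1_{\mathcal G}\big]=t_{*,i}-t_{n,i}+o(1)$$

for the mean-square majorant.

## 6. Sharpness of the Conditions and an Example

**Theorem 3.** *Let the $\zeta_e$ be independent uniform signs. In each case below there is a sequence of systems satisfying (C), with $m\to\infty$, for which the stated conclusion holds with probability tending to one.*

*(a) For any $\sigma>1$: the system is quadratic and has no real solution.*

*(b) For any $K\ge2$ and $\sigma>2^{1/K-1}$: the system has degree $K$, Kurchatov's iterate $x_2$ has norm exceeding any fixed power of $\log m$, and $x_3$ is undefined.*

*(c) For any $\sigma>0$: the system is quadratic and has no real solution.*

*In (a) and (b), $\delta$ tends to zero faster than every power of $1/\log m$. In (c), $\delta\le3(\log m)^{-1/2}$.*

**Proof.** Let $k\ge0$ be fixed, let $d\to\infty$, and let $1\le L=O(\log d)$. Consider the block of equations

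$$b_{jr}=\pm\sigma,\qquad y_{0j}=\pm\sigma,\qquad y_{li}=\frac{\sigma}{\sqrt d}\sum_{j=1}^d\pm\, b_{j1}\cdots b_{jk}\,y_{l-1,j}, \tag{20}$$

where $1\le i,j\le d$, $1\le r\le k$ and $1\le l\le L$. The unknowns $b_{jr}$ are numbered first, followed by the layers $y_0,\dots,y_L$. The block satisfies (C) with $\delta=\sigma^2/d$.

At its unique solution, the unknown $w=y_{L1}$ equals

$$w_*=\sigma^{1+(k+1)L}d^{-L/2}Z .$$

Here $Z$ is the first coordinate of a product of $L$ independent $d\times d$ sign matrices applied to a sign vector. It is an integer with $|Z|\le d^L$. Conditioning on one layer at a time gives

$$\mathbb EZ^2=d^L,\qquad \mathbb EZ^4\le3d^2(d^2+2d)^{L-1}\le4d^{2L}.$$

By the Paley–Zygmund inequality,

$$\mathbb P\big(|Z|\ge d^{L/2}/2\big)\ge1/8. \tag{21}$$

(a) Take $k=0$ and the least $L$ with $\sigma^L\ge2d^3$. Append two unknowns and the equations

$$\xi=(\zeta_1w+\zeta_2\xi\xi')/d,\qquad\xi'=\zeta_3\xi/d .$$

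Eliminating $\xi'$ gives a quadratic equation with discriminant $1-4\zeta_1\zeta_2\zeta_3w_*/d^3$. By (21), this is negative with probability at least $1/16$. Take $d$ independent copies of the block. Then $m\le d^3$, and the probability that all copies are solvable tends to zero.

(b) We may assume that $\sigma<1$. Take $k=K-1$, so that $\Lambda=2^k\sigma^{k+1}>1$. Let $L$ be least with $2^{-k}\sigma\Lambda^L\ge d$. By (21), there is an integer $Z_0\ge d^{L/2}/2$ with $\mathbb P(|Z|=Z_0)\ge d^{-L}/8$. Append one last unknown and the equation

$$\xi=\zeta\beta w\xi,\qquad\text{where}\quad\beta^{-1}=2^{1-k}\sigma\Lambda^Ld^{-L/2}Z_0\ge d .$$

The operator $G$ has no linear terms, so $x_1=G(0)$. The matrix $[2x_1,0;F]$ is unit lower triangular, and $h=x_2-x_1$ solves

$$h=G(x_1)-x_1+[2x_1,0;G]h .$$

By (4), $h$ vanishes on the $b_{jr}$ and on layer $0$. On layer $l\ge1$ it equals $2^{k(l-1)}$ times the exact solution of (20). Hence the $w$-coordinate of $u_2=2x_2-x_1$ is

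$$2^{1+k(L-1)}w_*=\frac{Z}{\beta Z_0}.$$

The matrix $[u_2,x_1;F]$ is lower triangular, and its last diagonal entry is $1-\zeta Z/Z_0$. With probability at least $d^{-L}/16$ this entry vanishes, and then also $\|x_2\|\ge d/2$.

Take $d^{L+1}$ independent copies. At least one breaks down with probability at least $1-e^{-d/16}$. Conditions (C) hold with $\delta=1/d$, and $\log m=O(\log^2d)$.

(c) We may assume that $\sigma<1$. Use the block from (a) with $L=7$. It contains at most $8d^2$ signs. If they are all positive, then $w_*=\sigma^8d^{7/2}\ge d^3$, and there is no real solution. Take $d\,2^{8d^2}$ independent copies. With probability tending to one, some copy has only positive signs. For large $d$ we have $\log m\le6d^2$, so $\delta=1/d\le3(\log m)^{-1/2}$. □

For $2^{1/K-1}<\sigma<1$, Theorem 1 shows that the Secant method converges, with probability tending to one, on the systems of part (b). The stricter condition for Kurchatov's method is therefore a property of the method itself.

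**Example 1.** Let $b>0$ be fixed, $m\ge4d^2$ and $d\ge(\log m)^C$. With indices taken modulo $m$, consider

$$G_i(x)=\pm b+Q_i(x),\qquad Q_i(x)=\frac1{\sqrt d}\sum_{j=1}^d\pm\,x_{i+2j-1}x_{i+2j}.$$

Remark 1 with $\tau=b\mathbf 1$ gives $\sigma^2=2b$ and $\delta=b/d$. For large $m$, and for all but a fraction $1/m$ of the sign patterns, the Secant method converges if $b<1/2$. Kurchatov's method does so if $b<1/4$.

For $x_{-1}=x_0=0$, criterion (10) of [1] reads $4p\|F(0)\|\le1$. Here $p$ is the Lipschitz constant of the divided difference on a restricted neighbourhood of zero. Since $Q$ is homogeneous, $\|Q(h)\|\le p\|h\|^2$ for all $h$, however small that neighbourhood is.

Choose $h$ with entries $\pm1$ on the $2d$ unknowns of $Q_1$ and zero elsewhere, so that $Q_1(h)=\sqrt d$. In every $\ell^r$ norm, $1\le r\le\infty$,

$$p\,\|F(0)\|_r\ge b\sqrt d\,\big(m/(4d^2)\big)^{1/r}\ge b\sqrt d .$$

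Thus that criterion requires $b\le1/(4\sqrt d)$, for every sign pattern. Theorem 1 enlarges the range for the Secant method by a factor of at least $2\sqrt d$.

For $b=0.4$, the mean-square majorant reduces to $t=0.16+t^2$, with roots $0.2$ and $0.8$. Its Secant iterates satisfy

$$t_*-t_n=\frac{0.6}{4^{f_{n+2}}-1},$$

where $f_1=f_2=1,f_3=2,\dots$ are the Fibonacci numbers. By Theorem 2, the limiting standard deviations of each coordinate of the error at steps $1,2,3,4$ are approximately $0.200$, $0.0976$, $0.0242$ and $0.00303$.

## 7. Conclusions

For large polynomial systems with independent centred coefficients satisfying (C) with $\delta\le(\log m)^{-C}$, the majorant principle holds with squares in place of absolute values. No regularity of the sparsity pattern or of the magnitudes is needed. With zero starting points and the coordinatewise divided difference, the optimal constants are $1$ for the Secant method and $2^{1/K-1}$ for Kurchatov's method. For the Secant and Newton methods, the majorizing sequence gives the limiting variance of the error in every coordinate.

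The results concern most sign patterns and do not certify an individual system. The constants are optimal for the class (C), so a particular family of magnitudes may allow more. The best exponent $C$ in the bound on $\delta$ remains open; Theorem 3(c) shows that it cannot be less than $1/2$.
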